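# Minimum-Norm Deep Tucker Factorization: Quantum Functionals and a Sharp Multilinear Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which notion of rank is measured by the weight norm of deep Tucker factorization. At every depth, the least squared norm needed to represent a tensor is, up to normalization, one of Vrana's entanglement measures. As the depth grows, it converges to a quantum functional, which is not a function of the multilinear rank. This leads to a sharp threshold for tensor completion. If data of order $N\ge3$ can be fitted with multilinear rank $(r,\dots,r)$, then the mode singular values of a minimum-norm fit decay exponentially with the depth at all indices above $r^{N/2}$. At any index below $r^{N/2}$, they can stay above $1/2$. No distribution of the depth among the modes improves the exponent in every mode.

## 1 INTRODUCTION

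Depth is often said to help generalization by favoring solutions of low rank. For matrices, this has an exact formulation. The least squared norm of $D$ factors with a given product is $D\sum_i\sigma_i^{2/D}$, where the $\sigma_i$ are the singular values of the product (Shang et al., 2016; Dai et al., 2021). After division by $D$, this *representation cost* tends to the rank. Jacot (2023) studied the same limit for nonlinear networks.

Two lines of work lead to the present paper. First, Hariz et al. (2024) extended the analysis of Arora et al. (2019) to deep Tucker factorization, in which every column of every factor matrix is computed by its own deep linear network. They showed that depth promotes sparsity among the slices of the core, and proposed this as an explanation for a bias towards low multilinear rank. The multilinear rank is a tuple, while the weight norm is a single number. We ask what that number measures, and whether minimizing it yields low multilinear rank.

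The answer involves a second line of work, from algebraic complexity. Christandl et al. (2023) introduced the quantum functionals as obstructions to asymptotic transformations between tensors, and Sakabe et al. (2026) identified them with the support functionals of Strassen (1991). Vrana (2023) embedded them in a family of entanglement measures, for which Bugár and Vrana (2023) gave an entropic formula.

Our contributions are the following:

- we compute the representation cost of deep Tucker factorization, identifying it with Vrana's measure at finite depth and with the quantum functional in the limit,
- we show that gradient flow with weight decay almost surely converges to weights that attain the cost of the tensor they represent,
- we bound the singular values of minimum-norm completions, for all depths and all sets of observed entries,
- we prove that the resulting rank threshold $r^{N/2}$ is sharp.

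Several ingredients have precedents. Fan et al. (2019) related column penalties to Schatten quasi-norms. Our uniqueness argument follows Kempf and Ness (1979), whose theory Furman et al. (2026) applied to minimum-norm tree tensor networks, including Tucker factorization of depth one. Doğan et al. (2026) compute quantum functionals by an entropic form of tensor scaling. A single-copy formula for Vrana's measures is proved by a scaling argument in *Approximate slice rank at finite and infinite places* (2026, Section 7). Such a formula also follows from our proof, and we do not claim it as new. To our knowledge, the identification with a representation cost and the rank threshold are new.

## 2 PRELIMINARIES

Tensors have order $N\ge2$, and $\|\cdot\|$ is the Frobenius norm. The mode-$n$ unfolding of $\mathcal W$ is $W_{(n)}$. Its singular values are $\sigma^{(n)}_1(\mathcal W)\ge\sigma^{(n)}_2(\mathcal W)\ge\cdots$, and its rank is the $n$-rank. The multilinear rank is the tuple of $n$-ranks. We write

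$$\Gamma_n(\mathcal W)=W_{(n)}W_{(n)}^*,\qquad (V_n)\cdot\mathcal G=\mathcal G\times_1V_1\cdots\times_NV_N .$$

The direct sum and the Kronecker product of tensors, taken mode by mode, are denoted by $\oplus$ and $\boxtimes$.

For $p>0$, the Schatten quasi-norm $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$ is nonincreasing in $p$ and multiplicative under Kronecker products. It satisfies Hölder's inequality $\|XY\|_p\le\|X\|_a\|Y\|_b$ for $1/p=1/a+1/b$. For square $X$ with eigenvalues $\lambda_i$, it satisfies Weyl's inequality $\sum_i|\lambda_i|^p\le\|X\|_p^p$ (Bhatia, 1997). We also use the log-majorization form of the Golden–Thompson inequality (Araki, 1990; Ando and Hiai, 1994), which gives, for Hermitian $X,Y$ and $s>0$,

$$\operatorname{tr}e^{s(X+Y)}\le\operatorname{tr}\big(e^{Y/2}e^Xe^{Y/2}\big)^s. \tag{1}$$

Let $H$ be the Shannon entropy, with natural logarithms, and let $\theta\in\mathbb R^N$ be a probability vector.

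**Definition 2.1** (Christandl et al., 2023)**.** The *quantum functional* of $\mathcal W\neq0$ is

$$F^\theta(\mathcal W)=\sup_{\mathcal T}\ \exp\sum_n\theta_nH\Big(\operatorname{spec}\frac{\Gamma_n(\mathcal T)}{\|\mathcal T\|^2}\Big),$$

where $\mathcal T=(g_n)\cdot\mathcal W$ and the $g_n$ range over invertible complex matrices.

If $\mathcal W$ has multilinear rank $(r_1,\dots,r_N)$, then $F^\theta(\mathcal W)\le\prod_nr_n^{\theta_n}$.

Choose a complex orthonormal basis in each mode, and let $P(x)$ be the squared modulus of the coordinate of $\mathcal W$ at $x=(x_1,\dots,x_N)$. Below, $Q$ ranges over probability distributions on the support of $P$. Its marginals are $Q_n$, and $\mathrm{KL}(Q\|P)=\sum_xQ(x)\log(Q(x)/P(x))$. Christandl et al. (2023) proved that, for every choice of bases,

$$\log F^\theta(\mathcal W)\le\max_Q\sum_n\theta_nH(Q_n). \tag{2}$$

The next result may be taken as the definition of the measures $F^{\alpha,\theta}$, $0<\alpha<1$, of Vrana (2023).

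**Theorem 2.2** (Bugár and Vrana, 2023, Theorem 3.13)**.** *Let*

$$\rho^{\alpha,\theta}(\mathcal W)=\min_{\text{bases}}\max_Q\Big[\sum_n\theta_nH(Q_n)-\frac{\alpha}{1-\alpha}\mathrm{KL}(Q\|P)\Big].$$

*Then $\log F^{\alpha,\theta}(\mathcal W)=(1-\alpha)\lim_{k\to\infty}\frac1k\rho^{\alpha,\theta}(\mathcal W^{\boxtimes k})$.*

## 3 DEEP TUCKER FACTORIZATION

We use the model of Hariz et al. (2024). A tensor in $\mathbb R^{d_1\times\cdots\times d_N}$ is written as $\mathcal W(\Theta)=(V_n)\cdot\mathcal G$, with a core $\mathcal G$ of the same size. Column $j$ of $V_n\in\mathbb R^{d_n\times d_n}$ is

$$A_1^{n,j}\cdots A_{L_n-1}^{n,j}\,\omega_j^n,\qquad A_i^{n,j}\in\mathbb R^{d_n\times d_n},\quad\omega_j^n\in\mathbb R^{d_n}.$$

Here $L_n\ge1$ is the depth of mode $n$. The parameter $\Theta$ consists of the core and all these matrices and vectors, and $\|\Theta\|^2$ is the sum of their squared entries. Put

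$$\Lambda=\sum_nL_n,\qquad D=\Lambda+1,\qquad\theta_n=L_n/\Lambda .$$

When the depth tends to infinity, the proportions $\theta$ are kept fixed.

**Representation cost** The normalized cost of a tensor is

$$c(\mathcal W)=\frac1D\min\big\{\|\Theta\|^2:\mathcal W(\Theta)=\mathcal W\big\}.$$

**Tensor completion and weight decay** Given a tensor $\mathcal A$ and a set $\Omega$ of observed positions, a *completion* is a tensor that agrees with $\mathcal A$ on $\Omega$. A *minimum-norm completion* is one that minimizes $c$. It exists because $\|\Theta\|^2$ is coercive. We also consider

$$J_\lambda(\Theta)=\frac1{|\Omega|}\sum_{x\in\Omega}\big(\mathcal W(\Theta)_x-\mathcal A_x\big)^2+\lambda\|\Theta\|^2,\qquad\lambda>0.$$

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

### 4.1 The Representation Cost

The cost is determined by one equation.

**Lemma 4.1.** *For every $\mathcal W$ there is exactly one tensor $\mathcal G$ such that*

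$$\mathcal W=\mathcal G\times_1\Gamma_1(\mathcal G)^{L_1/2}\cdots\times_N\Gamma_N(\mathcal G)^{L_N/2}. \tag{3}$$

*It satisfies $c(\mathcal W)=\|\mathcal G\|^2$. Consequently, $c$ is additive under $\oplus$ and multiplicative under $\boxtimes$.*

We call $\mathcal G$ the *canonical core* of $\mathcal W$.

**Theorem 4.2.** *For every $\mathcal W\ne0$ of multilinear rank $(r_1,\dots,r_N)$:*

*i. $c(\mathcal W)=F^{1/D,\theta}(\mathcal W)$,*

*ii. $c(\mathcal W)^D\le\|\mathcal W\|^2F^\theta(\mathcal W)^\Lambda\le\|\mathcal W\|^2\prod_nr_n^{L_n}$,*

*iii. $c(\mathcal W)\to F^\theta(\mathcal W)$ as the depth tends to infinity.*

Both parameters of Vrana's measure thus describe the architecture: $1/\alpha$ is the degree of the model, and $\theta$ is the share of the depth given to each mode.

Training with weight decay attains this cost even when it does not reach a global minimum.

**Proposition 4.3.** *If $\nabla J_\lambda(\Theta)=0$ and $\nabla^2J_\lambda(\Theta)\succeq0$, then $\|\Theta\|^2=D\,c(\mathcal W(\Theta))$. Gradient flow on $J_\lambda$ converges to such a point from almost every initialization.*

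### 4.2 Relation to Multilinear Rank

For each mode, define

$$\beta_n=\theta_n+\min_{m\ne n}\theta_m .$$

With equal depths, $\beta_n=2/N$.

**Theorem 4.4.** *Let $\mathcal A\neq0$ have multilinear rank $(r_1,\dots,r_N)$, and put $R_n=\big(\prod_mr_m^{\theta_m}\big)^{1/\beta_n}$. Suppose that $c(\mathcal W)\le c(\mathcal A)$, as holds for every minimum-norm completion. Then, for all $n$ and all integers $K\ge1$,*

$$\sum_{i\ge K}\sigma_i^{(n)}(\mathcal W)^2\le\|\mathcal A\|^2\Big(\frac{R_n}{K}\Big)^{\beta_n\Lambda}.$$

With equal depths $L$, every $R_n$ equals $R=\sqrt{r_1\cdots r_N}$. By truncation of the higher-order SVD (De Lathauwer et al., 2000), $\mathcal W$ is then within distance $\sqrt N\|\mathcal A\|\big(R/(\lfloor R\rfloor+1)\big)^L$ of a tensor whose $n$-ranks are all at most $R$.

For matrices, $R$ is the rank of $\mathcal A$. For multilinear rank $(r,\dots,r)$, it is $r^{N/2}$. Our main result shows that this larger threshold cannot be lowered.

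**Theorem 4.5.** *Let $N\ge3$ and $r\ge2$. Fix $\theta$, a mode $n$ and a positive integer $K<r^{1/\beta_n}$. If $\beta_n>2/3$, assume also that $K\ge r\lceil\beta_n/(1-\beta_n)\rceil$.*

*There are a tensor $\mathcal A$ with entries in $\{0,1\}$ and multilinear rank $(r,\dots,r)$, and a set $\Omega$, such that at every sufficiently large depth, every minimum-norm completion satisfies*

$$\sigma_K^{(n)}(\mathcal W)>\tfrac12 .$$

*If $K\ge3r$, one can also require that $\mathcal A$ is the only completion of multilinear rank at most $(r,\dots,r)$.*

The two shallowest modes always have $\beta_n\le2/N\le2/3$. Every distribution of the depth therefore has a mode whose threshold is at least $r^{N/2}$, so equal depths are optimal in the worst case.

The excess rank can also occur in all modes at once.

**Corollary 4.6.** *Take equal depths, $N\ge3$, $r\ge2$, $h=\lceil N/2\rceil$ and $K<r^{N/2}$. There is a completion problem with a solution of multilinear rank $(hr,\dots,hr)$ for which, at every sufficiently large depth, all minimum-norm completions satisfy $\sigma_K^{(n)}(\mathcal W)>1/2$ for every $n$.*

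**Remark 4.7.** A global minimizer $\Theta_\lambda$ of $J_\lambda$ satisfies $J_\lambda(\Theta_\lambda)\le\lambda Dc(\mathcal A')$ for every completion $\mathcal A'$. Hence Theorem 4.4 applies to it for every $\lambda$. The same inequality shows that, as $\lambda\to0$, these minimizers stay bounded and their limit points represent minimum-norm completions. At each sufficiently large depth, the singular value bounds of Theorem 4.5 and Corollary 4.6 therefore hold for $\mathcal W(\Theta_\lambda)$ when $\lambda$ is small enough.

## 5 EXAMPLES

We take $N=3$ and equal depths $L$, so that $D=3L+1$. All values are computed in closed form.

**Equal ranks, different costs** The tensors

$$e_1^{\otimes3}+e_2^{\otimes3}\qquad\text{and}\qquad e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1$$

both have multilinear rank $(2,2,2)$. The first is its own canonical core, so its cost is $2$. The canonical core of the second is $2^{-L/D}$ times itself, so its cost is $3\cdot4^{-L/D}$. This tends to $3\cdot4^{-1/3}\approx1.89$.

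**A small completion problem** Write $*$ for an unobserved entry, and let

$$Y=\begin{pmatrix}*&1\\1&*\end{pmatrix},\qquad Z=\begin{pmatrix}0&*\\ *&0\end{pmatrix}.$$

Consider the $5\times5\times3$ tensor with block-diagonal slices

$$(1)\oplus Z\oplus Z,\qquad(*)\oplus Y\oplus Z,\qquad(*)\oplus Z\oplus Y .$$

Two of its completions are the following.

| Stars in $Y$ | Other stars | Multilinear rank | Cost | Limit |
|---|---|---|---|---|
| 1 | 0 | $(3,3,3)$ | $1+2\cdot4^{1/D}$ | $3$ |
| 0 | 1 | $(5,5,1)$ | $(3\cdot5^{2L+1})^{1/D}$ | $5^{2/3}\approx2.92$ |

This is the case $r=3$, $K=5$ of the construction in Appendix A.5. At large depth, every minimum-norm completion has rank $5$ in the first two modes.

The direct sum of the three cyclic shifts of this problem has size $13\times13\times13$ and a completion of multilinear rank $(9,9,9)$. At large depth, its minimum-norm completions have rank at least $11$ in every mode.

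## 6 DISCUSSION

Proposition 4.6 of Hariz et al. (2024) gives a low-rank approximation in terms of the number of core slices that turn out to be small. For minimum-norm solutions, Theorem 4.4 gives one in terms of the data alone, with an error that decays exponentially in the depth. Theorem 4.5 shows the limit of this guarantee. At large equal depths, $r$ components that are independent in all modes cost about $r$, whereas $K$ components that are independent in only two modes cost about $K^{2/N}$.

Our results concern minimum-norm interpolation and weight decay. They do not describe unregularized gradient flow, whose bias need not be norm minimization (Razin and Cohen, 2020). Proposition 4.3 does not assert convergence to a global minimum. The observation patterns in Theorem 4.5 are worst-case, and we do not decide the boundary case $K=r^{1/\beta_n}$.

## 7 CONCLUSION

The notion of rank measured by the weight norm of a very deep Tucker factorization is the quantum functional. Minimizing this norm does control the multilinear rank, but in the worst case a ground truth of rank $(r,\dots,r)$ yields exactly the threshold $r^{N/2}$.

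## A Proofs

We first eliminate the inner layers by showing that

$$D\,c(\mathcal W)=\min\Big\{\|\mathcal G\|^2+\sum_nL_n\|V_n\|_{2/L_n}^{2/L_n}\ :\ \mathcal W=(V_n)\cdot\mathcal G\Big\}. \tag{4}$$

By the AM–GM inequality, the $L$ layers producing a column $v$ have total squared norm at least $L\|v\|^{2/L}$. Writing $v=\|v\|u$ with $u$ a unit vector, equality is attained by $A_i=\|v\|^{1/L}uu^\top$ and $\omega=\|v\|^{1/L}u$.

By concavity of $t^{1/L}$, the columns of $V$ satisfy $\sum_j\|v_j\|^{2/L}\ge\operatorname{tr}(V^\top V)^{1/L}$, with equality if they are orthogonal. Orthogonality can be arranged by replacing $V$ with $VO$, for an orthogonal matrix $O$, and absorbing $O^\top$ into the core. This proves (4).

For complex tensors, we define $c$ by (4) with complex factors. Over either field, (4) shows that $c$ is invariant under orthonormal changes of basis. It also shows that $c$ does not increase when an orthogonal projection is applied in a mode.

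### A.1 Proof of Lemma 4.1

The proof works over both $\mathbb R$ and $\mathbb C$. Let $E_n$ be the column space of $W_{(n)}$, and let $\Pi_n$ be the orthogonal projection onto it.

If (3) holds, then $G_{(n)}$ also has column space $E_n$, because each $\Gamma_m(\mathcal G)$ is invertible on the column space of $G_{(m)}$. This settles the case $\mathcal W=0$, so assume $\mathcal W\neq0$.

*Reduction.* For positive definite operators $S_n$ on $E_n$, define

$$f(S)=\big\|(S_n^{-1/2})\cdot\mathcal W\big\|^2+\sum_nL_n\operatorname{tr}S_n^{1/L_n}.$$

Taking $V_n=S_n^{1/2}$, extended by zero, gives $Dc(\mathcal W)\le f(S)$.

Conversely, take a minimizer in (4). Then $\mathcal W=(\Pi_nV_n)\cdot\mathcal G$, and $\Pi_nV_n$ maps onto $E_n$. Thus $S_n=\Pi_nV_nV_n^*\Pi_n$ is positive definite on $E_n$, and its eigenvalues are at most those of $V_nV_n^*$. The formula for the least-norm solution of a linear system gives $\|\mathcal G\|\ge\|(S_n^{-1/2})\cdot\mathcal W\|$. Hence $f$ attains its minimum, and the minimum is $Dc(\mathcal W)$.

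*Critical points.* Fix $S$ and put $\mathcal G=(S_n^{-1/2})\cdot\mathcal W$. Every point of the domain has the form $S_n'=S_n^{1/2}e^{X_n}S_n^{1/2}$ with $X_n$ Hermitian, and

$$f(S')=\big\langle\mathcal G,(e^{-X_n})\cdot\mathcal G\big\rangle+\sum_nL_n\operatorname{tr}(S_n')^{1/L_n}.$$

The differential at $X=0$ is $\sum_n\operatorname{tr}X_n\big(S_n^{1/L_n}-\Gamma_n(\mathcal G)\big)$. So $S$ is critical exactly when $S_n=\Gamma_n(\mathcal G)^{L_n}$ for all $n$. Critical points therefore correspond bijectively to solutions of (3), and at such a point $f(S)=D\|\mathcal G\|^2$.

*Uniqueness.* The operator inequality $e^{-X}\succeq I-X$, applied to the sum of the $X_n$ acting on their respective modes, gives

$$\big\langle\mathcal G,(e^{-X_n})\cdot\mathcal G\big\rangle\ge\|\mathcal G\|^2-\sum_n\operatorname{tr}X_n\Gamma_n(\mathcal G).$$

By (1) and the strict convexity of $\operatorname{tr}\exp$ on Hermitian matrices,

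$$L_n\operatorname{tr}(S_n')^{1/L_n}\ge L_n\operatorname{tr}e^{(\log S_n+X_n)/L_n}\ge L_n\operatorname{tr}S_n^{1/L_n}+\operatorname{tr}X_nS_n^{1/L_n},$$

and the last inequality is strict unless $X_n=0$. If $S$ is critical, adding these inequalities gives $f(S')>f(S)$ for all $S'\ne S$. The minimizer is therefore the only critical point.

*Consequences.* Each $\Gamma_n$ respects direct sums and Kronecker products. Hence direct sums and Kronecker products of canonical cores are canonical, which gives the last assertion. □

By uniqueness, a real tensor has the same cost over both fields. Padding with zeros does not change the cost, and a tensor with a single nonzero entry $t$ has cost $|t|^{2/D}$.

### A.2 Proof of Theorem 4.2

Write $c=c(\mathcal W)$. For a choice of orthonormal bases, put

$$\Phi(Q)=\sum_nL_nH(Q_n)-\mathrm{KL}(Q\|P).$$

**i.** We first show that $\max\Phi\ge D\log c$ for all bases. Let $Q$ be a maximizer. It is positive on the whole support of $P$, because $-t\log t$ has infinite slope at $0$ and all terms of $\Phi$ are concave. The Lagrange condition gives a constant $\mu$ such that

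$$P(x)=e^\mu\,Q(x)\prod_nQ_n(x_n)^{L_n}\qquad\text{for all }x .$$

Taking logarithms and averaging under $Q$ shows that $\mu=\Phi(Q)$.

Let $\kappa=e^{\mu/D}$ and $V_n=\operatorname{diag}(\kappa Q_n)^{L_n/2}$. Take the core whose entries have moduli $\sqrt{\kappa Q(x)}$ and the same phases as those of $\mathcal W$. This is a factorization of $\mathcal W$ with value $D\kappa$ in (4). Hence $c\le\kappa$, as claimed.

Next, let $\mathcal G$ be the canonical core, and choose eigenbases of the $\Gamma_n(\mathcal G)$. Put $Q^\star(x)=|\mathcal G_x|^2/c$. Then $\Gamma_n(\mathcal G)=c\operatorname{diag}Q_n^\star$, and (3) gives

$$P(x)=c^D\,Q^\star(x)\prod_nQ_n^\star(x_n)^{L_n}.$$

In these bases, therefore,

$$\Phi(Q)=D\log c-\mathrm{KL}(Q\|Q^\star)-\sum_nL_n\mathrm{KL}(Q_n\|Q_n^\star)\le D\log c, \tag{5}$$

with equality at $Q^\star$.

For $\alpha=1/D$ we have $\alpha/(1-\alpha)=1/\Lambda$. The two bounds thus give $(1-\alpha)\rho^{\alpha,\theta}(\mathcal W)=\log c$. Since $c$ is multiplicative, Theorem 2.2 yields $F^{\alpha,\theta}(\mathcal W)=c$.

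**ii.** The canonical core is obtained from $\mathcal W$ by invertible maps, and its normalized spectra are the $Q_n^\star$. Also, $-\mathrm{KL}(Q^\star\|P)\le\log\|\mathcal W\|^2$ by Jensen's inequality. Therefore

$$D\log c=\Phi(Q^\star)\le\Lambda\log F^\theta(\mathcal W)+\log\|\mathcal W\|^2 .$$

The second inequality follows from $F^\theta(\mathcal W)\le\prod_nr_n^{\theta_n}$.

**iii.** Part ii gives $\limsup c\le F^\theta(\mathcal W)$. Take a sequence of depths along which $c$ tends to its lower limit. By compactness, we may assume that the eigenbases used in (5) converge.

Let $Q$ be supported on the support of $\mathcal W$ in the limiting bases. Then $\mathrm{KL}(Q\|P)$ is eventually bounded along the sequence. Dividing (5) by $D$ gives $\liminf\log c\ge\sum_n\theta_nH(Q_n)$. Maximizing over $Q$ and applying (2) completes the proof. □

### A.3 Proof of Proposition 4.3

Along any smooth curve through $\Theta$ on which $\mathcal W$ is constant, the squared parameter norm has zero first derivative and nonnegative second derivative at $\Theta$. Fix a mode $n$ and drop it from the notation.

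*Column norms.* Multiply one layer of column $j$ by $e^t$, and the corresponding slice of the core by $e^{-t}$. The first derivative shows that all $L$ layers and the slice have the same squared norm, say $s_j$.

Put $z_i=A_{i+1}\cdots A_{L-1}\omega$ for this column. Stationarity in $A_i$ gives $A_i=y_iz_i^\top$ for some vector $y_i$, so $\|A_iz_i\|=\|A_i\|\|z_i\|$. It follows that $\|v_j\|^2=s_j^L$. If $s_j=0$, both the column and the slice vanish, so we work on the indices with $s_j>0$.

*Lifting curves.* A smooth perturbation $v_j(t)$ of a nonzero column lifts to a smooth perturbation of its layers with total squared norm $L\|v_j(t)\|^{2/L}$. To obtain it, rotate the leftmost layer and rescale all layers equally.

Apply this to $V(t)=Ve^{tX}$ and $G_{(n)}(t)=e^{-tX}G_{(n)}$. The first derivative vanishes for all $X$, which gives

$$\Gamma(\mathcal G)=\operatorname{diag}(s_j^{1-L})\,V^\top V. \tag{6}$$

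*Orthogonality.* Suppose that $L\ge2$, and let $X$ generate a rotation of columns $i$ and $j$. The norm of the core is then constant. With $a(t)=\|v_i(t)\|^2$, $b=\|v_i\|^2+\|v_j\|^2$ and $\varphi(u)=Lu^{1/L}$, the varying part of the squared norm is

$$\varphi(a(t))+\varphi(b-a(t)).$$

If $\langle v_i,v_j\rangle\ne0$, then $a'(0)\ne0$, and the first derivative forces $a(0)=b/2$. The second derivative is then $2\varphi''(b/2)a'(0)^2<0$, a contradiction. So the columns are orthogonal, and (6) gives $V^\top V=\Gamma(\mathcal G)^L$. For $L=1$, this identity is (6) itself.

*The norm.* By polar decomposition, $V_n=O_n\Gamma_n(\mathcal G)^{L_n/2}$ with $O_n$ orthogonal. Hence $(O_n)\cdot\mathcal G$ is the canonical core of $\mathcal W(\Theta)$. Since $\sum_js_j=\|\mathcal G\|^2$ in each mode,

$$\|\Theta\|^2=D\|\mathcal G\|^2=Dc(\mathcal W(\Theta)).$$

*Convergence.* The function $J_\lambda$ is a coercive polynomial, and bounded gradient trajectories of analytic functions converge to critical points (Łojasiewicz, 1984). The time-one map of the flow is a local diffeomorphism. At a critical point with a negative Hessian eigenvalue, its derivative has an eigenvalue greater than one. For such a map, the points whose iterates converge to these unstable fixed points form a null set (Lee et al., 2019). □

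### A.4 Proof of Theorem 4.4

Let $L'=\min_{m\ne n}L_m$, so that $L_n+L'=\beta_n\Lambda$, and put $p=2/(\beta_n\Lambda+1)$. Let $\mathcal G$ be the canonical core of $\mathcal W$. Each $\Gamma_m=\Gamma_m(\mathcal G)$ has trace $c=c(\mathcal W)$. Unfolding (3) gives

$$W_{(n)}=\Gamma_n^{L_n/2}\,G_{(n)}\Big(\bigotimes_{m\ne n}\Gamma_m^{L_m/2}\Big)^\top .$$

For $m\ne n$, we have $\|\Gamma_m^{L_m/2}\|_{2/L'}\le\|\Gamma_m^{L_m/2}\|_{2/L_m}=c^{L_m/2}$. Hölder's inequality with exponents $2/L_n$, $2$ and $2/L'$ now gives $\|W_{(n)}\|_p^2\le c^D$. Since $K(\sigma^{(n)}_K)^p\le\|W_{(n)}\|_p^p$, every tensor satisfies

$$K^{\beta_n\Lambda+1}\,\sigma_K^{(n)}(\mathcal W)^2\le c(\mathcal W)^D. \tag{7}$$

Similarly,

$$\sum_{i\ge K}(\sigma_i^{(n)})^2\le(\sigma_K^{(n)})^{2-p}\|W_{(n)}\|_p^p\le K^{1-2/p}\|W_{(n)}\|_p^2\le K^{-\beta_n\Lambda}c^D .$$

Finally, Theorem 4.2 (ii) gives $c^D\le c(\mathcal A)^D\le\|\mathcal A\|^2R_n^{\beta_n\Lambda}$. □

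### A.5 Proof of Theorem 4.5

We need a lower bound on the cost that holds uniformly over the unobserved entries. The following lemma provides it.

**Lemma A.1.** *Assign a real weight $w_n(i)$ to each index of each mode, and put $w(x)=\sum_nw_n(x_n)$. Suppose that $\mathcal W_x=0$ whenever $w(x)<0$. Let $\mathcal W^0$ be obtained by also setting the entries with $w(x)>0$ to zero. Then $c(\mathcal W^0)\le c(\mathcal W)$.*

*Proof.* The value $Dc(\mathcal W)$ in (4) is approached by factorizations with invertible factors. Indeed, one can use the canonical core with $V_n=\Gamma_n(\mathcal G)^{L_n/2}+\varepsilon(I-\Pi_n)$. It suffices to construct, from any factorization with invertible factors, a factorization of $\mathcal W^0$ of no larger value.

Order the indices of each mode by increasing weight. After absorbing orthogonal matrices into the core, we may assume that each $V_n$ is lower triangular. Let $T_n=\operatorname{diag}(\tau^{w_n(i)})$, and let $\tau\downarrow0$. Then $(T_n)\cdot\mathcal W\to\mathcal W^0$. Also $T_nV_nT_n^{-1}\to V_n^0$, where $V_n^0$ keeps the entries whose row and column have equal weight.

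The matrices $V_n^0$ are invertible, so $(T_n)\cdot\mathcal G$ converges to a tensor $\mathcal G^0$ with $\mathcal W^0=(V_n^0)\cdot\mathcal G^0$. Each entry of $\mathcal G^0$ is a finite limit of $\tau^{w(x)}\mathcal G_x$, and so equals $\mathcal G_x$ or $0$. Hence $\|\mathcal G^0\|\le\|\mathcal G\|$.

Choose a block-diagonal orthogonal matrix $O$ such that $V_n^0O$ is positive definite. The matrix $V_nO$ is block triangular, and its eigenvalues are the singular values of $V_n^0$. Weyl's inequality gives $\|V_n^0\|_{2/L_n}\le\|V_n\|_{2/L_n}$. □

*Proof of Theorem 4.5.* Relabel the modes so that $n=1$ and mode $2$ is the shallowest of the others. Write $\beta=\beta_1=\theta_1+\theta_2<1$ and $a=1/\beta-1$.

*Step 1: the range of $K$.* We claim that it is enough to treat the two cases

$$K=2r-1\qquad\text{and}\qquad\lfloor K/r\rfloor\ge\max(2,1/a). \tag{8}$$

If $\beta>2/3$, the second case holds by hypothesis.

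If $\beta\le2/3$, then $1/a\le2$, and we may replace $K$ by the largest integer below $r^{1/\beta}$. If this integer is at most $r$, the fully observed diagonal tensor with $r$ ones proves the theorem. Otherwise $K\ge2r-1$. This is clear for $r=2$, and for $r\ge3$ it follows from $r^{3/2}>2r-1$. So one of the cases in (8) holds.

*Step 2: the instance.* Choose $q_1,\dots,q_r\in\{\lfloor K/r\rfloor,\lceil K/r\rceil\}$ with sum $K$. Index modes $1$ and $2$ by pairs $(g,j)$ with $1\le g\le r$ and $1\le j\le q_g$. Index each other mode by $g\in\{1,\dots,r\}$.

For $q\ge2$, let $C_q$ be the $q\times q$ matrix with zero diagonal and ones elsewhere. Let $C_1=(1)$. All singular values of every $C_q$ are at least $1$. At the position $x=((g_1,j_1),(g_2,j_2),g_3,\dots,g_N)$, set

$$\mathcal A_x=\begin{cases}1&\text{if }g_1=\dots=g_N,\\0&\text{otherwise,}\end{cases}\qquad
\mathcal B_x=\begin{cases}(C_{q_{g_1}})_{j_1j_2}&\text{if }g_1=g_2,\\0&\text{otherwise.}\end{cases}$$

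Let $\Omega=\{x:\mathcal A_x=\mathcal B_x\}$. The multilinear ranks of $\mathcal A$ and $\mathcal B$ are $(r,\dots,r)$ and $(K,K,1,\dots,1)$. By Theorem 4.2 (ii),

$$c(\mathcal B)\le\|\mathcal B\|^{2/D}K^\beta. \tag{9}$$

For a completion $\mathcal W$, let $M_g$ be the $q_g\times q_g$ matrix of entries with $g_1=\dots=g_N=g$. The observations impose the following conditions.

- (a) Entries with $g_1\ne g_2$ vanish.
- (b) If $q_g\ge2$, the entry at $((g,j),(g,j),g_3,\dots,g_N)$ vanishes unless $g_3=\dots=g_N=g$.
- (c) If $q_g\ge2$, the off-diagonal entries of $M_g$ equal $1$. If $q_g=1$, then $M_g=(1)$.

*Step 3: a lower bound for every completion.* Call $g$ *marked* if $q_g\ge2$ and some diagonal entry $t_g=(M_g)_{j(g)j(g)}$ has $|t_g|\ge1/2$. Let $m$ be the number of marked $g$, and let $U$ be the sum of $q_g$ over the unmarked $g$.

For unmarked $g$, the matrix $M_g-C_{q_g}$ has spectral norm less than $1/2$. All singular values of $M_g$ therefore exceed $1/2$.

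In modes $1$ and $2$, delete the indices $(g,j)$ with $g$ marked and $j\ne j(g)$. This does not increase the cost. Give the remaining marked indices weight $-(N-2)$ in mode $1$, weight $0$ in mode $2$, and weight $1$ in every other mode. Give all unmarked indices weight $0$.

By (a) and (b), the only nonzero entries with $g_1$ or $g_2$ marked are the $t_g$, and they have weight $0$. The weight of any other nonzero entry is the number of marked indices among $g_3,\dots,g_N$. The part of weight zero is thus the direct sum of the scalars $t_g$ and the subtensor $\mathcal W'$ on the unmarked indices. Lemmas A.1 and 4.1 give

$$c(\mathcal W)\ge4^{-1/D}m+c(\mathcal W').$$

The unfolding $W'_{(1)}$ contains the direct sum of the unmarked $M_g$ as a submatrix. If $U>0$, it follows that $\sigma_U^{(1)}(\mathcal W')>1/2$. Then (7) and $\beta\Lambda+1\ge\beta D$ give $c(\mathcal W')\ge4^{-1/D}U^\beta$. This bound is trivial if $U=0$.

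Comparing with (9), every minimum-norm completion satisfies

$$m+U^\beta\le(2\|\mathcal B\|)^{2/D}K^\beta. \tag{10}$$

*Step 4: no block is marked.* We claim that $m+U^\beta>K^\beta$ whenever $m\ge1$. Recall that $K^\beta<r$.

In the first case of (8), we have $U=K-2m$ and $m\le r-1$. The function $m\mapsto m+(K-2m)^\beta$ is concave. It equals $K^\beta$ at $0$ and $r$ at $r-1$, which proves the claim.

In the second case, put $q=\lfloor K/r\rfloor$ and $y=1-m/r\in[0,1)$. Then $U\ge yrq$ and $K-U\le(1-y)r(q+1)$. Since $1/q\le a$ and $e^{y-1}\ge y$,

$$\frac UK\ge\frac{y}{1+(1-y)/q}\ge ye^{-a(1-y)}\ge y^{1+a}=y^{1/\beta}.$$

Therefore $m+U^\beta\ge(1-y)r+yK^\beta>K^\beta$, which again proves the claim.

There are finitely many possible pairs $(m,U)$, and the right side of (10) tends to $K^\beta$. At all sufficiently large depths we must therefore have $m=0$. Then $W_{(1)}$ contains $\bigoplus_gM_g$ as a submatrix, and $W_{(2)}$ contains its transpose. Hence

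$$\sigma_K^{(1)}(\mathcal W)>\tfrac12\qquad\text{and}\qquad\sigma_K^{(2)}(\mathcal W)>\tfrac12 .$$

*Step 5: uniqueness of $\mathcal A$.* Suppose that $K\ge3r$, so that every $q_g\ge3$. Let $\mathcal W$ be a completion whose $1$-rank and $2$-rank are at most $r$.

By (a), each of these ranks is the sum of the corresponding ranks of the $r$ nonzero blocks $g_1=g_2=g$. Each block therefore has the form $u\otimes v\otimes\mathcal T$. A rank-one matrix of size at least $3$ with all off-diagonal entries equal to $1$ is the all-ones matrix. Thus $M_g$ is all ones, and $u_jv_j\ne0$ for every $j$. By (b), $\mathcal T$ is supported at $(g,\dots,g)$. So $\mathcal W=\mathcal A$. □

**Remark A.2.** Logarithmic depth already gives a constant fraction of the threshold. Take equal depths $L\ge2\log_2r$, and $K=rq\le(r/4)^{N/2}$ with an integer $q\ge2$. Then $4\|\mathcal B\|^2\le4r^{N-2}K^2\le r^{2N}$, so (10) gives $m\le r/2$. Every minimum-norm completion thus has at least $K/2$ singular values above $1/2$ in each of the first two modes.

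### A.6 Proof of Corollary 4.6

The instances of Appendix A.5 satisfy the required bound in two modes. Take $h$ copies, with the modes permuted so that these pairs cover all $N$ modes. Form the direct sum, and observe all entries outside its diagonal blocks as zeros.

The direct sum of the copies of $\mathcal A$ is a completion of multilinear rank $(hr,\dots,hr)$. Every completion is a direct sum of completions of the copies. Since $c$ is additive, it has minimum norm exactly when each summand does. In every mode, its singular values are those of the summands taken together, so at least $K$ of them exceed $1/2$. □
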